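# Locating a change point in a preferential attachment scheme from a few snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a preferential attachment scheme with vertex-steps and edge-steps. Its parameter makes one jump, of size bounded away from zero, in the bulk of the time interval $[0,T]$. The network may be inspected in $q$ adaptive rounds, at $k$ times per round. Suppose that the order of the two kinds of step is known and that vertices arrive at a positive rate. For all $k\ge3$ and $q\ge1$, the shortest confidence interval for the change point has length of order $\max\{1,(kT)^{2^{-q}}/k\}$. The lower bound holds even when each inspection shows the whole graph and the parameters are known. Leaf counts alone attain it, with unknown parameters. When the order of the steps is unknown, the two kinds of data are no longer equivalent. With known parameters, an interval of bounded length then takes order $\log T$ inspections of the leaf and vertex counts, but only order $\log\log T$ inspections of the graph.

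## 1 Introduction

Preferential attachment (Barabási and Albert, 1999) is a standard description of growing networks, and a basic statistical task is to find the time at which its rule changes. Bhamidi, Jin and Nobel (2018) use the number of leaves for this purpose. Banerjee, Bhamidi and Carmichael (2023) use the degree distribution, and Cirkovic, Wang and Zhang (2022) use the likelihood. These methods follow the network through time.

At the other extreme only the final graph is seen, as in Bet et al. (2023) and Kaddouri, Naulet and Gassiat (2024). In that setting Du, Gong and Xu (2025) proved that the change point cannot be located within $o(\sqrt T)$.

Zhang, Tian and Pan (2022) consider a scheme that also has the edge-steps of Chung and Lu (2006), and they propose a search between these extremes. Each round cuts the current interval into $k$ pieces, reads leaf counts at the cuts, and keeps three pieces. For bounded $k$ and $q$, this gives an interval of length of order $(3/k)^qT$ after $q$ rounds. Their second estimator reads every leaf count. It has error $O_p(T^{1/2}\log T)$ under a condition that they verify when there are no edge-steps. We determine how far such a search can be improved, and whether it helps to see more than the leaves.

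### 1.1 The model and motivation

The graph $G_0$ is a single vertex of degree one. A deterministic *schedule* $y_1,\dots,y_T\in\{0,1\}$ gives the type of each step. At time $t$, a *draw* selects a vertex $u$ of $G_{t-1}$ with probability proportional to its *weight* $d_{t-1}(u)+a_t$, where $d_{t-1}(u)$ is its degree.

- If $y_t=1$ (vertex-step), one draw is made and a new vertex is joined to the result.
- If $y_t=0$ (edge-step), two independent draws are made and the results are joined. A loop adds two to the degree.

Let $v_t$ and $x_t$ be the numbers of vertices and of leaves (vertices of degree one) in $G_t$. Fix $p\in(0,1)$, $\epsilon\in(0,1/2)$, $\kappa>0$ and a compact interval $\mathcal A\subset(-1,\infty)$. Put $T_1=\lceil\epsilon T\rceil$ and $T_2=\lfloor(1-\epsilon)T\rfloor$. The first two assumptions below are those of Zhang, Tian and Pan.

**Assumption 1.** The schedule is known to the statistician.

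**Assumption 2.** $v_t\ge pt$ for all $t$.

**Assumption 3.** There is $R\in(T_1,T_2]$ such that $a_t=\alpha_1$ for $t<R$ and $a_t=\alpha_2$ for $t\ge R$. Here $\alpha_1,\alpha_2\in\mathcal A$ and $|\alpha_1-\alpha_2|\ge\kappa$.

Assumption 3 is in force throughout, and $P_R$ denotes the law of the process. Time intervals are sets of integers. Positive constants $c,C$ depend only on $p,\epsilon,\kappa,\mathcal A$, which procedures may use. We take $T$ larger than a threshold depending on these quantities and on the error level $\gamma$, where one appears.

Each vertex receives at birth a uniformly random unused name from $\{0,\dots,T\}$. The *snapshot* at time $t$ is $G_t$ with these names and its degrees. Vertices can thus be matched across snapshots, but they carry no time stamps.

A *look* at time $t$ returns either the snapshot or only the *counts* $(x_t,v_t)$. A *$(k,q)$-procedure* works in $q$ rounds. In each round it chooses at most $k$ times in $[0,T]$, using earlier answers and independent randomness, and looks at them. It then outputs a set $V$ of candidates for $R$. Our rate is
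$$\rho=\max\{1,\rho_q\},\qquad \rho_j=\frac{(kT)^{2^{-j}}}{k}.$$
Note that $\rho_0=T$ and $\rho_j=\sqrt{\rho_{j-1}/k}$.

Repeated square roots are familiar from interpolation search (Yao and Yao, 1976; Perl, Itai and Avni, 1978), and similar exponents govern parallel maximum finding (Valiant, 1975). For a change in a Gaussian mean, Kovács et al. (2020) give a search with $O(\log T)$ evaluations. The main difficulty here is that a look returns an entire graph, whose structure carries information about the order of past steps.

### 1.2 Organization of the paper

Section 2.1 gives the lower bound for snapshots, and Section 2.2 attains it with leaf counts. Section 3 removes Assumption 1. All proofs are in the Appendix.

## 2 Main results

### 2.1 A lower bound for snapshots

We begin by hiding one block of time and revealing everything else.

**Proposition 1.** *There is a constant $\eta>0$ such that the following holds for every schedule. Let $B=(s,e]\subset(T_1,T_2]$ have length $L\le\eta T$, and let $R$ be uniform on $B$. Let $A$ be a set of at most $m$ integers, computed from independent randomness and the snapshots at all times outside $(s,e)$. Then $P(R\in A)\le Cm/\sqrt L$.*

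Applying this to nested blocks handles adaptive looks.

**Theorem 1.** *Let the schedule be arbitrary, and let $k,q\ge1$ and $\theta\in(0,1)$. Consider a $(k,q)$-procedure that sees snapshots and knows the schedule, $\alpha_1$ and $\alpha_2$. If its output always satisfies $|V|\le\theta\rho$, then*
$$\min_R P_R(R\in V)\le C\sqrt\theta .$$

For $k=q=1$ and no edge-steps, this is the $\sqrt T$ barrier of Du, Gong and Xu (2025) for trees. Their result also covers several edges per new vertex, which we do not treat. From them we borrow the comparison of adjacent change points and the conditioning on an earlier graph. Interchanging arrival times appears in Kaddouri, Naulet and Gassiat (2024).

Edge-steps require a new argument. A prescribed schedule constrains the possible orders of the steps, and loops destroy exact exchangeability. We deal with both through a two-stage rearrangement of the history and a maximal inequality for the schedule.

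### 2.2 Attaining the bound with leaf counts

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\gamma\in(0,1)$. For all $k\ge3$ and $q\ge1$ there is a $(k,q)$-procedure that reads only leaf counts and does not know $\alpha_1,\alpha_2$, with the following properties. Its output is an interval with $|V|\le C_\gamma\rho$, and $P_R(R\in V)\ge1-\gamma$ for all admissible $\alpha_1,\alpha_2,R$. The constant $C_\gamma$ does not depend on $k$, $q$, $T$ or the schedule.*

Thus $\rho$ is the minimax length for every $k\ge3$ and $q\ge1$. Replacing leaf counts by whole graphs gains at most a constant factor.

Three leaf counts already give length $O(\sqrt T)$, and three more give $O(T^{1/4})$. To reach bounded length in $q$ rounds, order $T^{1/(2^q-1)}$ looks per round are necessary and sufficient. For example, two rounds need order $T^{1/3}$ looks. With $k\ge3$ looks per round, the required number of rounds is
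$$\log_2\frac{\log(kT)}{\log k}+O(1).$$
We do not claim that Theorem 1 is sharp for $k\le2$.

## 3 Extensions with an unknown schedule

We now drop Assumption 1. The value $v_t$ is learned only by looking at time $t$, and a procedure must work for every schedule that satisfies Assumption 2.

### 3.1 A lower bound for counts

Over a short interval, the leaves essentially record how many *draws* preceded the change. An unknown schedule prevents the conversion of this number into a time.

**Theorem 3.** *Let $k,q\ge1$ and $\theta\in(0,1)$. Consider a $(k,q)$-procedure that sees the counts $(x_t,v_t)$ and knows $\alpha_1,\alpha_2$, but not the schedule. Suppose that always $|V|\le\theta\sqrt T\,(48k)^{-q}$. Then there are a schedule satisfying Assumption 2 and a change point $R$ for which $P_R(R\in V)\le C\theta^{2/5}$.*

For fixed $k$, the length can therefore shrink only geometrically in $q$, as in the search of Zhang, Tian and Pan. We have not optimized the factor $\sqrt T$ or the constant $48$.

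### 3.2 Snapshots are exponentially better

Two snapshots show, up to a small error, which of the edges added between them came from vertex-steps. This removes the obstruction.

**Theorem 4.** *Suppose that Assumptions 2–3 hold, that $\alpha_1,\alpha_2$ are known and that the schedule is unknown. For each $\gamma\in(0,1)$, an interval with $|V|\le C_\gamma$ and $P_R(R\in V)\ge1-\gamma$, uniformly in $R$ and the schedule, can be found*

*(a) from $O(\log T)$ adaptive looks at the counts;*

*(b) from $O(\log\log T)$ adaptive snapshots.*

Fix $\gamma$ and a sufficiently large constant length, and let the parameters be known. Under Assumptions 2–3, Theorems 1–4 give the least number of sequential looks that achieves this length with confidence $1-\gamma$.

| | counts | snapshots |
|---|---|---|
| known schedule | $\Theta(\log\log T)$ | $\Theta(\log\log T)$ |
| unknown schedule | $\Theta(\log T)$ | $\Theta(\log\log T)$ |

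## Appendix: proofs of the theorems

Let $\mathcal F_t$ be the history up to time $t$. The total weight before step $t$, at parameter $a$, is $Z_t(a)=2t-1+av_{t-1}$. It increases with $t$ and satisfies $ct\le Z_t(a)\le Ct$.

### The proof of the lower bound for snapshots

Fix $B=(s,e]$ as in Proposition 1, and let $r\in(s,e)$. The laws $P_r$ and $P_{r+1}$ use different parameters only at step $r$. Let $\Delta_r$ be the $\ell^1$ distance between their conditional laws for the snapshot at time $e$, maximized over the given snapshot at time $r-1$. Define
$$N(i)=\#\{t\in[r,i):y_t=y_r\},\qquad n_r=N(e+1),\qquad g_r=\max_{r<i\le e+1}\frac{i-r}{N(i)} .$$

**Lemma 1.** *If $\eta$ is small enough, then $\Delta_r\le C\big(n_r^{-1/2}+\sqrt{g_r/T}\big)$.*

**Proof.** Fix the snapshot at time $r-1$ and call its vertices *old*. Designate each new vertex by its birth time. A *history* $h$ lists the draws made at times $r,\dots,e$. A step is *free* if all its draws are old. In particular, step $r$ is free. Put $a=\alpha_2$ and $Z=Z_r(a)$, so that $cT\le Z\le CT$.

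For old $u$ let
$$\phi(u)=\frac{(d_{r-1}(u)+\alpha_1)/Z_r(\alpha_1)}{(d_{r-1}(u)+a)/Z}\le C .$$
For a free step $j$ of type $y_r$, put $\xi_j=\prod\phi(u)-1$, where the product is over the draws of that step. The density of $P_{r+1}$ relative to $P_r$ is $1+\xi_r$.

We must therefore bound $|E_r[F\xi_r]|$, where $|F|\le1$ and $F(h)$ is a function of the final snapshot averaged over the new names. Such an $F$ depends only on $G_e$ up to renaming of the new vertices.

*Step 1: an exchangeable reference law.* Let $Q$ be the modification of $P_r$ in which, during an edge-step, the degree of the first vertex drawn is raised before the second draw. The numerators of the draw probabilities multiply to a product of rising factorials, and the denominators are deterministic. Hence $Q(h)$ depends only on the final degrees. Moreover,
$$P_r(h)=c_*\Lambda(h)Q(h),\qquad \Lambda(h)=\prod_{\text{loops}}\frac{w}{w+1}.$$
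Here $w$ is the weight of the vertex just before the loop, and $c_*=\prod_{t\in[r,e]:\,y_t=0}(1+1/Z_t(a))\le C$. Put $\Phi=F\Lambda$. It suffices to bound $E[\Phi\xi_r]$, where expectations are from now on under $Q$.

The new vertices have total weight at most $CL$. We choose $\eta$ so that every step is free with conditional probability at least $3/4$.

The *skeleton* $\sigma$ of $h$ is obtained by replacing each old draw by the symbol "old". By the product form of $Q$, the old draws form a Pólya urn sequence given $\sigma$. They are therefore conditionally i.i.d. from a Dirichlet vector $D$ with parameters $d_{r-1}(u)+a$ (Blackwell and MacQueen, 1973). The variable $D(\phi)=\sum_uD_u\phi(u)$ is bounded, with mean $1$ and variance at most $C/Z$. So for distinct free steps $i,j$ of type $y_r$,
$$E[\xi_i\xi_j\mid\sigma]=E\big(D(\phi)^{2-y_r}-1\big)^2\le C/T. \tag{1}$$

*Step 2: swaps.* For steps $i<j$ of the same type, let $\tau_{ij}$ exchange their draws. If they are vertex-steps, it also exchanges the designations $i$ and $j$ in all draws.

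Call the swap *safe* if step $j$ is free and the vertex born at $i$, if there is one, is not drawn in $(i,j]$. A safe swap produces a valid history with the same final graph up to renaming, so it preserves $F$ and $Q$. It is injective. Both its safety and the resulting skeleton depend only on $\sigma$.

Write $\Lambda=\Lambda^{\rm old}\Lambda^{\rm new}$, according to the vertex that carries the loop. The factor $\Lambda^{\rm new}$ is a function of $\sigma$. We claim that a safe swap which preserves $\Lambda^{\rm new}$ satisfies
$$E\big[\,|\Phi-\Phi\circ\tau_{ij}|\ \big|\ \sigma\big]\le C/T. \tag{2}$$

Consider a free edge-step $m$ with draws $U,U'$, and a set $\mathcal D$ of other old draws. Put
$$\Lambda_m(\mathcal D)=1-\frac{\mathbf 1\{U=U'\}}{w_{\mathcal D}(U)+1},$$
where $w_{\mathcal D}(u)$ is the initial weight of $u$ plus the number of draws in $\mathcal D$ equal to $u$. Then $\Lambda^{\rm old}=\prod_m\Lambda_m(\mathcal D_m)$, where $\mathcal D_m$ consists of the old draws preceding step $m$.

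By exchangeability we may expose $\mathcal D$ first. Write $w=w_{\mathcal D}(u)$ and $Z'=Z+|\mathcal D|$, and let $U''$ be any further old draw. Given $\sigma$,
$$E[1-\Lambda_m(\mathcal D)]=E\sum_u\frac{w(w+1)}{Z'(Z'+1)}\cdot\frac1{w+1}\le\frac1Z,$$
$$E|\Lambda_m(\mathcal D\cup\{U''\})-\Lambda_m(\mathcal D)|=E\sum_u\frac{w(w+1)(w+2)}{Z'(Z'+1)(Z'+2)}\cdot\frac1{(w+1)(w+2)}\le\frac1{Z^2}.$$
For $m\notin\{i,j\}$, the swap alters $\mathcal D_m$ by at most four draws, and we use the second bound. For $m\in\{i,j\}$ we use the first. All factors lie in $[0,1]$, so the left side of (2) is at most $4L/Z^2+4/Z\le C/T$.

*Step 3: postponing the first draw of vertex $r$.* Let $J$ be the first time at which the vertex born at $r$ is drawn. Set $J=e+1$ if this never happens or if $y_r=0$. When $J\le e$, let $J'$ be the next time at which vertex $r$, or the vertex born at $J$ if there is one, is drawn. Set $J'=e+1$ if there is no such time.

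Put $\pi_t=T^{-2}$ for $t\le e$ and $\pi_{e+1}=T^{-1}$, so that $\sum_{r<t\le e+1}\pi_t\le2/T$. The vertices involved have bounded weight before $J'$. Hence
$$Q(J=i,\ J'=t\mid\mathcal F_{i-1})\le C\pi_t. \tag{3}$$

Let $S(y,t)$ be the set of times of type $y$ in $(r,t)$. Let $S^-(y,t)$ consist of its first $\lfloor|S(y,t)|/2\rfloor$ elements, and let $S^+(y,t)$ consist of the rest. For a history with $J\le e$, abbreviate $S^\pm=S^\pm(y_J,J')$. Call the history *early* if $J\in S^-$ and *late* if $J\in S^+$. Let $K^+$ be the number of free steps in $S^+$.

We discard two events, both determined by the skeleton.

The first is that the history is early and $K^+<|S^+|/2$. Condition successively at times $i-1$, $i$ and $t-1$, and apply Hoeffding's inequality to the steps in $S^+$. The part of the event with $J=i$ and $J'=t$ then has probability at most $C\pi_t\exp(-|S^+|/8)$. Summing over $i\in S^-$, the two types and $t$ gives at most $C/T$.

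The second is that $J$ is an edge-step joining $r$ to another new vertex $b$, and that $b$ later receives a loop. Each draw multiplies the conditional expectation of a rising factorial $w(w+1)\cdots(w+l-1)$ of a weight by at most $1+l/Z$. Fix $J=i$, the vertex $b$ and the time of the loop, and let $w_b$ be the weight of $b$ before step $i$. Taking $l=2$ and then $l=3$ bounds the probability by
$$CZ^{-4}E[w_b(w_b+1)(w_b+2)]\le CT^{-4}.$$
There are at most $L^3$ choices, so the total is again at most $C/T$.

Let $\mathcal E$ be the set of remaining early histories. Take $h\in\mathcal E$ and a free $j\in S^+$. The swap $\tau_{Jj}$ is safe because $j<J'$. It preserves $\xi_r$. It also preserves $\Lambda^{\rm new}$, since $r$ is not drawn in $(J,j]$ and the second event was discarded. The resulting history has $J=j$ and the same $J'$, so it is late.

Average over the $K^+$ choices of $j$, apply (2), and change variables. This gives
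$$E[\Phi\xi_r\mathbf 1_{\mathcal E}]=E[\Phi\xi_r\omega']+O(1/T),$$
where $\omega'(h')$ is the sum of $1/K^+(h)$ over the pairs $(h,j)$ mapped to $h'$. Given $h'$, such a pair is determined by $J(h)\in S^-$. Hence $\omega'\le2|S^-|/|S^+|\le2$.

Put $\omega=\omega'+\mathbf 1\{\text{not early}\}$. This is a function of the skeleton, takes values in $[0,3]$, and vanishes on early histories. It satisfies
$$E[\Phi\xi_r]=E[\Phi\xi_r\omega]+O(1/T). \tag{4}$$

*Step 4: moving step $r$.* Let $K(i)\ge1$ be the number of free steps of type $y_r$ in $[r,i)$, and put $K=K(J)$. For each of these $K$ steps $j$, the swap $\tau_{rj}$ is safe, with $\tau_{rr}$ understood as the identity. It preserves $\Lambda^{\rm new}$, and $\xi_j(\tau_{rj}h)=\xi_r(h)$.

Define $\psi_j(\tau_{rj}h)=\omega(h)/K(h)$ on the histories obtained in this way, and $\psi_j=0$ elsewhere. The $\psi_j$ are functions of the skeleton and vanish unless step $j$ is free. Averaging over $j$ and using (2), we obtain
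$$E[\Phi\xi_r\omega]=E\Big[\Phi\sum_j\psi_j\xi_j\Big]+O(1/T),\qquad E\sum_j\psi_j^2=E\frac{\omega^2}K .$$
By (1) and the inequality $(\sum\psi_j)^2\le L\sum\psi_j^2$, we have $E(\sum\psi_j\xi_j)^2\le C\,E[\omega^2/K]$. Together with (4) and $|\Phi|\le1$, this gives
$$|E[\Phi\xi_r]|\le C\sqrt{E[\omega^2/K]}+C/T. \tag{5}$$

The variable $K(i)$ stochastically dominates $1+\mathrm{Bin}(N(i)-1,3/4)$, so $E[1/K(i)]\le4/(3N(i))$. Since $\omega$ vanishes on early histories, (3) yields
$$E\frac{\omega^2}K\le\frac C{n_r}+C\sum_{y\in\{0,1\}}\sum_t\pi_t\sum_{i\in S^+(y,t)}\frac1{N(i)} .$$
For $i\in S^+(y,t)$ we have $i-r\ge|S^+(y,t)|$, and hence $N(i)\ge|S^+(y,t)|/g_r$. The innermost sum is therefore at most $g_r$. Thus $E[\omega^2/K]\le C/n_r+Cg_r/T$, and (5) proves the lemma. ∎

**Proof of Proposition 1.** We first sum the bound of Lemma 1. Within each type the numbers $n_r$ are distinct, so $\sum_rn_r^{-1/2}\le4\sqrt L$.

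For $g_r$ we use the covering argument of the one-sided Hardy–Littlewood inequality. Fix a type and $z>0$. Repeatedly select the smallest uncovered $r$ of that type with $g_r>z$, together with an interval $[r,i)$ attaining the maximum that defines $g_r$. The selected intervals are disjoint. In each of them, steps of the given type make up a fraction less than $1/z$. Therefore $\#\{r:g_r>z\}\le2L/z$, and
$$\sum_r\sqrt{g_r}\le L+\int_1^\infty\frac{2L}{u^2}\,du=3L .$$
It follows that $\sum_r\Delta_r\le C(\sqrt L+L/\sqrt T)\le C\sqrt L$.

Condition on the independent randomness, and let $o$ denote the revealed snapshots. The laws $P_r$ and $P_{r+1}$ agree up to time $r-1$ and have the same transitions after time $e$. By the Markov property, $\sum_o|P_r(o)-P_{r+1}(o)|\le\Delta_r$. Hence
$$P(R\in A)\le\frac mL\sum_o\max_{r\in B}P_r(o)\le\frac mL\Big(1+\sum_{r=s+1}^{e-1}\Delta_r\Big)\le\frac{Cm}{\sqrt L}.\qquad∎$$

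**Proof of Theorem 1.** We may assume that $\theta$ is small. We may also assume that $\theta\rho\ge1$, since otherwise $V$ is empty. Then $\rho=\rho_q\ge2$ and $\rho_{j-1}=k\rho_j^2\ge2\rho_j$ for $j\le q$.

Let $L_0$ be the largest power of two not exceeding $\min\{\eta T,T_2-T_1\}$. For $1\le j\le q$, let $L_j$ be the largest power of two not exceeding $\theta4^{j-q}\rho_j^2$. Then $L_0\ge L_1\ge\dots\ge L_q\ge1$.

Take $R$ uniform on $(T_1,T_1+L_0]$. Partition this interval into blocks of length $L_j$, and let $B_j$ be the block containing $R$. Let $\mathcal H_j$ be the event that no look in rounds $1,\dots,j$ falls in $B_j$. The first round is independent of $R$, so $P(\mathcal H_1^c)\le kL_1/L_0\le C\theta$.

Condition on $B_j$, so that $R$ is uniform on it. Simulate the first $j$ rounds from the snapshots outside $B_j$, aborting if a look falls in $B_j$. On $\mathcal H_j$ this reproduces the true looks of round $j+1$, or the true output if $j=q$.

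On $\mathcal H_j\setminus\mathcal H_{j+1}$, the point $R$ lies in one of the at most $k$ blocks of length $L_{j+1}$ that contain the simulated looks. Proposition 1 and the identity $k\rho_{j+1}^2=\rho_j$ give
$$P(\mathcal H_j\setminus\mathcal H_{j+1})\le\frac{CkL_{j+1}}{\sqrt{L_j}}\le C\sqrt\theta\,2^{j-q}.$$
In the same way, $P(R\in V,\ \mathcal H_q)\le C\theta\rho/\sqrt{L_q}\le C\sqrt\theta$. Adding these bounds completes the proof. ∎

### The proof of the upper bound for leaf counts

Put $m_t(a)=(1+a)/Z_t(a)$ and $b_t(a)=(1-m_t(a))^{2-y_t}$. Each leaf survives step $t$ with probability $b_t(a_t)$. Hence, as in Zhang, Tian and Pan (2022),
$$M_t=\sum_{i\le t}\big(x_i-b_i(a_i)x_{i-1}-y_i\big)$$
is a martingale with bounded increments.

For a parameter sequence $\mathbf a$, define $f^{\mathbf a}_{s,s}(x)=x$ and $f^{\mathbf a}_{s,t}(x)=b_t(a_t)f^{\mathbf a}_{s,t-1}(x)+y_t$. A superscript $a$ denotes the constant sequence. For the true sequence,
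$$x_t-f^{\mathbf a}_{s,t}(x_s)=\sum_{i=s+1}^t(M_i-M_{i-1})\prod_{j=i+1}^tb_j(a_j).$$
The products increase with $i$ and lie in $[0,1]$. Summation by parts therefore gives
$$|x_t-f^{\mathbf a}_{s,t}(x_s)|\le\max_{s\le i\le t}|M_t-M_i|. \tag{6}$$

Let $\Omega(d)$ be the oscillation of $M$ on $[R-d,R+d]\cap[0,T]$. For $\lambda,\ell\ge1$, let $\mathcal G(\lambda,\ell)$ be the event that $\Omega(d)\le\lambda\ell^{-1/4}d^{3/4}$ for all $d\ge\ell$. Doob's inequality gives $E\,\Omega(d)^2\le Cd$. A union bound over the scales $2^i\ell$ then gives
$$P(\mathcal G(\lambda,\ell)^c)\le C/\lambda^2. \tag{7}$$

**Lemma 2.** *Under Assumption 2, the following hold for parameters in $\mathcal A$ and $0\le x\le s+1$.*

*(i) $f^{\mathbf a}_{0,t}(1)\ge cT$ for $t\ge T_1/3$, and $|f^a_{0,T_1}(1)-f^{a'}_{0,T_1}(1)|\ge cT|a-a'|$.*

*(ii) $|f^{\mathbf a}_{s,t}(x)-f^{\mathbf a'}_{s,t}(x)|\le C\sum_{i=s+1}^t|a_i-a_i'|$.*

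*(iii) Suppose that $s\ge T_1$, $x\ge cT$, and $\mathbf a-\mathbf a'$ does not change sign. Then the left side of (ii) is at least $c'\sum_{i=s+1}^t|a_i-a_i'|$, for a constant $c'>0$.*

**Proof.** We have $m_t'(a)=(2t-1-v_{t-1})/Z_t(a)^2$. Hence $0\le-b_t'\le C/t$ for all $t$. For large $t$ we also have $m_t'\ge c/t$ and $-b_t'\ge c/t$. Since $b_t\ge1-C/t$, any product of the $b_j$ over times of order $T$ is bounded below.

At least $pt/2-1$ vertex-steps occur in $(pt/2,t]$, which gives the first part of (i). For the rest, use the identity
$$f^{\mathbf a}_{s,t}(x)-f^{\mathbf a'}_{s,t}(x)=\sum_{i=s+1}^t\big(b_i(a_i)-b_i(a_i')\big)\,f^{\mathbf a'}_{s,i-1}(x)\prod_{j=i+1}^tb_j(a_j).$$
The bound $f^{\mathbf a'}_{s,i-1}(x)\le i$ gives (ii). In (iii) all terms have the same sign, and $f^{\mathbf a'}_{s,i-1}(x)$ is of order $T$. The second part of (i) follows in the same way from the terms with $i\ge T_1/2$. ∎

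**Proof of Theorem 2.** Fix $\lambda\ge1$ and put $\lambda_j=\lambda2^{q-j}$. With a constant $C_2\ge1$ chosen below, define the deterministic sequences
$$w_0=T,\qquad \ell_j=\Big\lceil\frac{w_{j-1}}{k-2}\Big\rceil,\qquad w_j=C_2\lambda_j^4\sqrt{\ell_j}.$$

Start from $V_0=(T_1,T_2]$. In round $j$ we have an interval $V_{j-1}=(s_0,e_0]$ of length at most $w_{j-1}$. Read the leaf counts on a grid from $s_0$ to $e_0$ with at most $k-1$ points and gaps at most $\ell_j$.

In the first round also read $x_T$. As in Zhang, Tian and Pan, let $\hat\alpha_1$ and $\hat\alpha_2$ be the minimizers over $a\in\mathcal A$ of
$$|f^a_{0,T_1}(1)-x_{T_1}|\qquad\text{and}\qquad|f^a_{T_2,T}(x_{T_2})-x_T|,$$
respectively. Write $\hat f^r$ for the function $f$ whose sequence switches from $\hat\alpha_1$ to $\hat\alpha_2$ at time $r$.

Accept $r\in V_{j-1}$ if, for all grid points $s<r\le t$,
$$|x_t-\hat f^r_{s,t}(x_s)|\le C_1\lambda_j\ell_j^{-1/4}(t-s+\ell_j)^{3/4}. \tag{8}$$
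Let $V_j$ be the smallest interval containing the accepted points. If it is empty or longer than $w_j$, stop and output the empty set. Otherwise continue, and finally output $V_q$.

We work on the event $\mathcal G(\lambda,T)\cap\bigcap_j\mathcal G(\lambda_j,\ell_j)$. By (7) it has probability at least $1-C/\lambda^2$. It does not depend on the adaptive choices. On this event, (6) and Lemma 2 give, for large $T$,
$$x_t\ge cT\ \ (t\ge T_1),\qquad|\hat\alpha_i-\alpha_i|\le C\lambda/\sqrt T,\qquad|\hat\alpha_1-\hat\alpha_2|\ge\kappa/2 .$$

Suppose that $R\in V_{j-1}$. By (6) and Lemma 2(ii), the left side of (8) at $r=R$ is at most $\Omega(t-s+\ell_j)+C\lambda\sqrt{t-s}$. Thus $R$ is accepted if $C_1$ is large enough.

Now suppose that $r$ and $r+d$ are both accepted, with $d\ge1$. Choose grid points $s<r$ and $t\ge r+d$ with $t-s\le d+2\ell_j$. Lemma 2(iii) and (8) give
$$d\le C\lambda_j\ell_j^{-1/4}(d+3\ell_j)^{3/4}.$$
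If $d\le\ell_j$, this forces $d\le C\lambda_j\sqrt{\ell_j}$. If $d>\ell_j$, it forces $d\le C\lambda_j^4/\ell_j$. Hence $|V_j|\le w_j$ for a suitable $C_2$. By induction, $R\in V_q$.

It remains to bound $w_q$. Put $\bar\rho_j=\max\{1,\rho_j\}$ and $u_j=\max\{1,w_j/\bar\rho_j\}$, so that $u_0=1$. Since $\bar\rho_{j-1}/k\le\bar\rho_j^2$, we have
$$\ell_j\le1+3w_{j-1}/k\le4u_{j-1}\bar\rho_j^2 .$$
Thus $u_j\le2C_2\lambda_j^4\sqrt{u_{j-1}}$, and
$$\log u_q\le\sum_{i\ge0}2^{-i}\log(2C_2\lambda^42^{4i})\le\log(C\lambda^8).$$
So $w_q\le C\lambda^8\rho$. Choosing $\lambda$ with $C/\lambda^2\le\gamma$ finishes the proof. ∎

### The proofs for an unknown schedule

**Proof of Theorem 3.** We may assume that $\theta\sqrt T\ge1$. Let $n=2^h$ be the largest power of two not exceeding $\theta^{1/5}\sqrt T$.

*The schedules.* Write $\mathsf e$ for an edge-step and $\mathsf v$ for a vertex-step, and mark the change by a bar. For a binary string $\beta$ of length $i$, put $m=2^i$ and define words recursively by
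$$\mathsf w(\emptyset)=\mathsf e\,|\,\mathsf{vv},\qquad \mathsf w(0\beta)=\mathsf e^m\,\mathsf w(\beta)\,\mathsf v^{2m},\qquad \mathsf w(1\beta)=\mathsf v^{2m}\,\mathsf w(\beta)\,\mathsf e^m .$$
By induction, $\mathsf w(\beta)$ has $m$ edge-steps and $2m$ vertex-steps, and exactly $2m$ draws on each side of the bar.

Take $\beta$ uniform on $\{0,1\}^h$. Use $\mathsf w(\beta)$ on the window $(T_1,T_1+3n]$, and use vertex-steps elsewhere. Assumption 2 holds for large $T$, because $p<1$ and $n\le\sqrt T$. The change point is the first step after the bar:
$$R=T_1+n+1+\sum_{i=1}^h\beta_i2^{h-i}.$$

*The leaves are nearly useless.* Say that a draw is a *hit* if it selects a leaf of $G_{t-1}$ that has not already been drawn in the same step. A hit has conditional probability $m_t(a_t)x'$, where $x'$ is the number of such leaves. In particular, the leaf count is a Markov chain.

In the window, this probability is within $Cn/T$ of $\mu_i=m_{T_1+1}(\alpha_i)x_{T_1}$. Here $i=1$ for the first $2n$ draws and $i=2$ for the last $2n$.

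We can thus couple the counts, with failure probability at most $Cn^2/T$, to an ideal model in which the $4n$ hit indicators are independent given the past, with these means. After the window, the ideal leaf count follows the usual transitions. It is frozen if it is negative, and we extend the procedure arbitrarily to impossible answers.

In the ideal model, the hit indicators and the leaf counts outside the window are jointly independent of $\beta$. Condition on them and on the randomness of the procedure. The number of draws up to time $t$ is determined by $v_t$, so $x_t$ is now a known function of $t$ and $v_t$. The procedure has become a deterministic search that reads only $v_t$.

*The search is slow.* Let $I_i$ be the time interval occupied by the subword $\mathsf w(\beta_{i+1}\cdots\beta_h)$. It contains $R$ and has length $3\cdot2^{h-i}$. The first $i$ bits determine $I_i$, and they determine $v_t$ for every $t\notin I_i$.

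Put $D_0=0$. Let $D_j$ be the least $i\ge D_{j-1}$ such that no look of round $j$ lies in $I_i$, with $D_j=h$ if there is none. By induction, $D_j$ is a stopping time for the bits, and the first $D_j$ bits determine all answers through round $j$.

Given the first $D_{j-1}=i$ bits, $R$ is uniform on $2^{h-i}$ integers. The event $D_j>i+d$ requires a look at distance less than $3\cdot2^{h-i-d}$ from $R$. Its conditional probability is therefore at most $6k2^{-d}$.

Hence $X=2^{D_j-D_{j-1}}$ satisfies $P(X>z)\le12k/z$ for $z\ge1$, conditionally on the revealed bits. Integration gives $E\sqrt X\le\sqrt{48k}$, and so $E\,2^{D_q/2}\le(48k)^{q/2}$. In the ideal model,
$$P(R\in V)\le E\min\Big\{1,\frac{|V|2^{D_q}}n\Big\}\le E\sqrt{\frac{|V|2^{D_q}}n}\le\sqrt{\frac{\theta\sqrt T}n}\le\sqrt2\,\theta^{2/5}.$$
The coupling adds at most $C\theta^{2/5}$. Some value of $\beta$ does no better than the average, which proves the theorem. ∎

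**Proof of Theorem 4.** We work on $\mathcal G(\lambda,1)$, with $\lambda$ large in terms of $\gamma$. By (6) and Lemma 2(i), we have $x_t\ge cT$ for $t\ge T_1$. The procedures below output the empty set if their interval fails to shrink as claimed.

For an interval $(s,e]\subset(T_1,T_2]$ of length $L$, put $\mu_i=m_{s+1}(\alpha_i)x_s$. These numbers are known after a look at $s$. They satisfy
$$|\mu_1-\mu_2|\ge c,\qquad m_t(\alpha_i)x_{t-1}=\mu_i+O(L/T)\quad(s<t\le e). \tag{9}$$

*(a)* The interval contains $N=2L-(v_e-v_s)$ draws. Let $N_1$ be the number of them made before time $R$. The definition of $M$ and (9) give
$$x_s+v_e-v_s-x_e=\mu_1N_1+\mu_2(N-N_1)+O\big(L^2/T+|M_e-M_s|\big).$$
Solving for $N_1$ gives an estimate $\hat N_1$ with error at most $C(L^2/T+|M_e-M_s|)$.

Fix a small constant $\delta>0$, and partition $(T_1,T_2]$ into cells of length between $\delta T/4$ and $\delta T/2$. In every cell the error is less than $N/2$, because $|M_e-M_s|\le\lambda T^{3/4}$. So $\hat N_1>N/2$ in the cells before the one containing $R$, and $\hat N_1<N/2$ in the cells after it.

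Take the first cell with $\hat N_1\le N/2$, or the last cell if there is none. Together with its predecessor, if any, it contains $R$. Thus $O(1)$ looks give an interval of length at most $\delta T$ that contains $R$.

For any interval containing $R$ with $L\le\delta T$, the error is at most $C(\delta L+\lambda L^{3/4})$. This is at most $L/8$ once $L$ exceeds a constant depending on $\lambda$. Look at the midpoint $t$, and compare $\hat N_1$ with the number of draws in $(s,t]$. Each step makes at least one draw, so the comparison shows either $R-1\le t+L/8$ or $R-1\ge t-L/8$. Three looks thus reduce the length to at most $3L/4$. Repeating this proves (a).

*(b)* Start from the same interval of length at most $\delta T$. Given snapshots at $s$ and $e$, assign a score to each edge added between them.

- An edge joining a leaf of $G_s$ to a vertex outside $G_s$ scores $1$.
- An edge with both ends in $G_s$ scores $1/2$ for each end that is a leaf of $G_s$.
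- Every other edge scores $0$.

Let $Y$ be the total score. Let $\chi_t$ be the fraction of the draws of step $t$ that select a leaf of $G_{t-1}$. Then $E[\chi_t\mid\mathcal F_{t-1}]=m_t(a_t)x_{t-1}$, whatever the type of the step. The corresponding martingale has bounded increments, so (7) applies to it. We assume that its version of $\mathcal G(\lambda,1)$ also holds.

The edge of step $t$ scores exactly $\chi_t$, unless the step draws a vertex born after $s$ or a leaf of $G_s$ already drawn in $(s,t)$. Call such a step *exceptional* for $(s,e]$. It remains exceptional for every larger interval.

Let $\Gamma(d)$ count the exceptional steps for $(R-d,R+d]\cap(T_1,T_2]$. The vertices that can make a step exceptional have total weight at most $Cd$. So $\Gamma(d)$ is stochastically dominated by $\mathrm{Bin}(2d,\min\{1,Cd/T\})$. Apply Chebyshev's inequality at dyadic $d$ and use monotonicity. With probability at least $1-C/\lambda^2$,
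$$\Gamma(d)\le C(d^2/T+\lambda d^{3/4})\qquad\text{for all }d\ge1 .$$

On these events, (9) gives
$$Y=\mu_1(R-1-s)+\mu_2(e-R+1)+O\big(L^2/T+\lambda L^{3/4}\big),$$
simultaneously for all intervals $(s,e]\subset(T_1,T_2]$ that contain $R$. Solving for $R$, we see that two snapshots replace an interval of length $L$ by a subinterval that contains $R$ and has length at most
$$C_3\max\{L^2/T,\ \lambda L^{3/4}\}.$$

Take $\delta\le1/(2C_3)$. Each iteration either reduces $C_3L/T\le1/2$ to at most its square, or brings the length below $C_3\lambda T^{3/4}\le T^{4/5}$. So $L\le T^{4/5}$ after $O(\log\log T)$ iterations.

From then on, each iteration reduces $L/(C_3\lambda)^4$ to at most its $3/4$ power. After another $O(\log\log T)$ iterations we have $L\le2(C_3\lambda)^4$. The total failure probability is at most $C/\lambda^2\le\gamma$. ∎

## References

Banerjee, S., Bhamidi, S. and Carmichael, I. (2023). Fluctuation bounds for continuous time branching processes and evolution of growing trees with a change point. *Annals of Applied Probability* 33.

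Barabási, A.-L. and Albert, R. (1999). Emergence of scaling in random networks. *Science* 286, 509–512.

Bet, G., Bogerd, K., Castro, R. M. and van der Hofstad, R. (2023). Detecting a late changepoint in the preferential attachment model. arXiv:2310.02603.

Bhamidi, S., Jin, J. and Nobel, A. (2018). Change point detection in network models: preferential attachment and long range dependence. *Annals of Applied Probability* 28, 35–78.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Annals of Statistics* 1, 353–355.

Chung, F. and Lu, L. (2006). *Complex Graphs and Networks*. American Mathematical Society.

Cirkovic, D., Wang, T. and Zhang, X. (2022). Likelihood-based inference for random networks with changepoints. arXiv:2206.01076.

Du, H., Gong, S. and Xu, J. (2025). A proof of the changepoint detection threshold conjecture in preferential attachment models. arXiv:2502.00514.

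Kaddouri, I., Naulet, Z. and Gassiat, É. (2024). On the impossibility of detecting a late change-point in the preferential attachment random graph model. arXiv:2407.18685.

Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2020). Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

Perl, Y., Itai, A. and Avni, H. (1978). Interpolation search: a log log N search. *Communications of the ACM* 21, 550–553.

Valiant, L. G. (1975). Parallelism in comparison problems. *SIAM Journal on Computing* 4, 348–355.

Yao, A. C. and Yao, F. F. (1976). The complexity of searching an ordered random table. *17th Annual Symposium on Foundations of Computer Science*, 173–177.

Zhang, B., Tian, H. and Pan, G. (2022). A new model for preferential attachment scheme with time-varying parameters. arXiv:2204.11760.
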